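\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\begin{frontmatter}

\title{Single-pass interpolative decomposition with no spare snapshots via exact reservoir volume sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An interpolative decomposition (ID) compresses simulation data by expressing every snapshot in terms of $k$ of them. The coarse grid algorithms of Dunton and Doostan either read the data a second time to collect these $k$ snapshots or replace them with reconstructions. This work shows that randomization removes the need to choose. A single-pass algorithm is constructed which keeps the coarse grid data and only $k$ fine grid snapshots besides the arriving one. For any stream fixed in advance, and in exact arithmetic, the stored snapshots are at all times an exact volume sample of the coarse data. Each replacement takes polynomial time, owing to an explicit monotone coupling of volume sampling distributions. With a Gaussian sketch of $\mathcal{O}(k/\varepsilon)$ columns, whose own storage is not counted, the expected squared Frobenius error is at most $(1+\varepsilon)(k+1)$ times that of the truncated singular value decomposition. No number of passes can improve the factor $k+1$. Bounds are also proved for deterministic coarse grids and for a hashed sketch which need not be stored. Independent reservoirs can be merged exactly, and the rank can be lowered after the pass. Finally, examples show that the coarse Gram matrix alone does not support exact updates, and that no higher power of the volume can be sampled in this way.
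\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A simulation of a partial differential equation produces its solution one snapshot at a time. The snapshots form the rows of a fine grid data matrix $\bm{A}_f\in\mathbb{R}^{m\times n}$, where $n$ is often so large that only a few rows can be kept. A row interpolative decomposition (ID)~\cite{cheng} compresses this matrix as
\begin{equation}
\bm{A}_f\approx\bm{P}\bm{A}_f(\I,:),\qquad \vert\I\vert=r,\qquad \bm{P}(\I,:)=\bm{I}.
\end{equation}
The rows of the {\it skeleton} $\bm{A}_f(\I,:)$ are actual solutions. They retain, e.g., sparsity or positivity, and a simulation can be restarted from them.

When all of the data is available, the accuracy of an ID is well understood. For any matrix $\bm{A}$, let $\tau_k(\bm{A})=(\sum_{j>k}\sigma_j^2(\bm{A}))^{1/2}$ be the error of its rank-$k$ truncated singular value decomposition (SVD). {\it Volume sampling} draws $r\le\rank\bm{A}$ rows with probability proportional to $\det(\bm{A}(\I,:)\bm{A}(\I,:)^T)$, and satisfies
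\begin{equation}
\label{eq:GS}
\E\,\Vert\bm{A}-\bm{A}\bm{A}(\I,:)^+\bm{A}(\I,:)\Vert_F^2\le\frac{r+1}{r+1-k}\,\tau_k^2(\bm{A}),\qquad 1\le k\le r .
\end{equation}
The case $r=k$, and the optimality of the factor $k+1$, are due to Deshpande, Rademacher, Vempala, and Wang~\cite{drvw}. The general case is Theorem 4.1 of Guruswami and Sinop~\cite{gs}. Efficient samplers for a stored matrix are given in~\cite{dr,gs,dw,ko}.

In a stream, the difficulty is that the skeleton is known only after most of its rows have gone by. The algorithm TPC-ID of~\cite{djid,dd} selects $\I$ from a coarse grid sketch $\bm{A}_c=\bm{A}_f\bm{D}\in\mathbb{R}^{m\times n_c}$ and then makes a second pass, which may mean a second simulation. Dunton and Doostan~\cite{dd} avoid that pass with SPC-ID, which accumulates $n_c$ vectors of length $n$ and uses them to lift the coarse skeleton. The lifted rows are approximations, and in general are not snapshots.

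Single-pass methods with guarantees for actual rows store more rows than an offline method would select. Cohen, Musco, and Musco~\cite{cmm} keep $\mathcal{O}(k\log k+k/\varepsilon)$ rows to obtain relative error $1+\varepsilon$ with constant probability. The online method of Braverman et al.~\cite{braverman} pays further logarithmic factors in the stream length and condition number. The recent projection-cost preserving sketch of Wang et al.~\cite{wang} uses $\tilde{\mathcal{O}}(nk/\varepsilon^2)$ words for large $n$. Mahabadi et al.~\cite{mahabadi} return $k$ noisy rows, with an error factor of order $(k+1)!$. The closest work in purpose is that of Li, Becker, and Doostan~\cite{lbd}, who build a single-pass ID on~\cite{cmm}. They run it with a buffer of $k$ snapshots, which is below the size required by the guarantee in~\cite{cmm}.

For $k=1$ no surplus is needed: volume sampling is sampling by squared length, which a weighted reservoir~\cite{chao} performs with one stored row. This work extends that reservoir to every rank.

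\subsection{Contribution of this work}
The main result is a single-pass algorithm, RVS-ID, which maintains an exact volume sample of $r$ coarse rows and stores only the corresponding $r$ fine snapshots. Its output has the same distribution as that of TPC-ID with a volume sampled skeleton. The second pass is therefore removed {\it with no loss of accuracy and no additional fine grid storage}. With a Gaussian sketch, the bound (\ref{eq:GS}) is attained on the fine grid up to a factor $1+\varepsilon$, with the coefficient matrix included.

The central step is to decide which snapshot to evict. That some valid eviction rule exists follows from the theory of negative dependence: it is the fractional matching theorem of Feder and Mihail~\cite{fm}, in the form later called stochastic covering~\cite{pp}; see also~\cite{lyons,bbl}. Those arguments end with an application of max-flow min-cut to a graph whose vertices are all possible skeletons, and Lyons~\cite{lyons} raised the problem of finding an explicit coupling. Here the averaging step in the induction of Feder and Mihail is replaced by an exact identity, which yields a polynomial-time rule. To the best of the author's knowledge, neither this rule nor the resulting reservoir has been published before.

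Throughout, the stream is fixed independently of the random choices of the algorithm, and arithmetic is exact. The arriving snapshot is not counted as stored. The results are theoretical, and no numerical experiments are reported.

In Section~\ref{sec:coupling}, the coupling is constructed. In Section~\ref{sec:alg}, RVS-ID is presented, together with merging, rank reduction, and a variant which keeps few coarse rows. In Section~\ref{sec:error}, fine grid error bounds are given for three kinds of sketch. In Section~\ref{sec:limits}, examples which limit further improvement are constructed. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusions} concludes.

\section{Thinning a volume sample}
\label{sec:coupling}
Let $\vol^2(\bm{Y})=\det(\bm{Y}\bm{Y}^T)$, with the value $1$ when $\bm{Y}$ has no rows. For $\bm{X}\in\mathbb{R}^{m\times d}$, write $\bm{X}_S=\bm{X}(S,:)$. By the Cauchy--Binet formula,
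\begin{equation}
\label{eq:Z}
Z_j(\bm{X}):=\sum_{\vert S\vert=j}\vol^2(\bm{X}_S)=e_j(\bm{X}^T\bm{X}),
\end{equation}
where $e_j$ is the $j$th elementary symmetric polynomial of the eigenvalues.

\begin{definition}
\label{def:vol}
The distribution $\Vol_r(\bm{X})$ draws a set $S$ of $\min(r,\rank\bm{X})$ row indices with probability proportional to $\vol^2(\bm{X}_S)$. A matrix $\bm{W}\in\mathbb{R}^{w\times d}$ is {\it admissible} if its rows are linearly independent and $w\le r\le\rank[\bm{X};\bm{W}]$. In that case $\Vol_r(\bm{X}\mid\bm{W})$ draws a set $T$ of $r-w$ row indices of $\bm{X}$ with probability proportional to $\vol^2([\bm{X}_T;\bm{W}])$.
\end{definition}

Thus $\Vol_r(\bm{X}\mid\bm{W})$ describes the old rows in a volume sample which is known to contain the new rows $\bm{W}$. A reservoir must draw from this distribution using only the rows it still holds.

The procedure which does so applies to general distributions $\mu,\nu$ on the subsets of $\{1,\dots,m\}$. A {\it pinning} $\omega$ declares some indices to be present and some others to be absent. The corresponding conditional distributions are $\mu^\omega$ and $\nu^\omega$, and their probabilities of containing $i$ are $p_i^\omega$ and $q_i^\omega$, respectively.

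\begin{algorithm}[ht]
\caption{THIN: from $S\sim\mu$ to $T\sim\nu$ with $T\subseteq S$}\label{alg:thin}
\begin{algorithmic}[1]
\Procedure{THIN}{$S,\mu,\nu$}
\State $\omega\gets$ the empty pinning
\While{$F=\{i:0<q_i^\omega<1\}$ is not empty}
\If{$p_i^\omega=q_i^\omega$ for some $i\in F$}
\State draw $i$ uniformly from such indices
\Else
\State draw $i\in F$ with probability proportional to $q_i^\omega(1-q_i^\omega)/(p_i^\omega-q_i^\omega)$
\EndIf
\State extend $\omega$ by declaring $i$ present if $i\in S$, and absent otherwise
\EndWhile
\State \Return $T=\{i:q_i^\omega=1\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:thin}
Suppose that all sets in the support of $\nu$ have the same size, and that
\begin{equation}
\label{eq:dom}
q_i^\omega\le p_i^\omega\quad\text{for every $i$ and every pinning $\omega$ of positive probability under both $\mu$ and $\nu$}.
\end{equation}
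If $S\sim\mu$, then THIN (Algorithm~\ref{alg:thin}) stops after at most $m$ rounds and returns $T\subseteq S$ with $T\sim\nu$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofthin}.
\end{proof}

Copying the status of $i$ from $S$ makes $i$ more likely than it should be under $\nu$. The probabilities in THIN give these biases a common coefficient. Their sum then depends only on $\vert T\vert$, which is constant, and so they cancel.

\begin{theorem}
\label{thm:volthin}
Let $\bm{X}\in\mathbb{R}^{m\times d}$ and let $\bm{W}$ be admissible. Then $\mu=\Vol_r(\bm{X})$ and $\nu=\Vol_r(\bm{X}\mid\bm{W})$ satisfy the hypotheses of Theorem~\ref{thm:thin}. For this pair, THIN takes $\mathcal{O}(m(m+d)d^2)$ operations and $\mathcal{O}((m+d)d)$ storage.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofvolthin}.
\end{proof}

As is customary, a $d\times d$ symmetric eigendecomposition is counted as $\mathcal{O}(d^3)$ operations.

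\begin{remark}
Let $H'\subset H$ be subspaces of $\mathbb{R}^m$ with $\dim H=r$. Take the columns of $\bm{X}$ to be an orthonormal basis of $H$ which begins with a basis of $H'$, and take $\bm{W}$ to be the last $r-\dim H'$ rows of $\bm{I}_r$. Then $\mu$ and $\nu$ are the determinantal measures of $H$ and $H'$. For these measures on a finite set, THIN is an explicit version of the monotone coupling whose existence is proved in~\cite{lyons}.
\end{remark}

\section{A single-pass algorithm with no spare snapshots}
\label{sec:alg}
Let $\bm{D}\in\mathbb{R}^{n\times n_c}$ be any sketch matrix and let $\bm{X}^{(t)}=\bm{A}_c(1{:}t,:)$ be the coarse data after $t$ snapshots. Define
\begin{equation}
\label{eq:pi}
r_t=\min(r,\rank\bm{X}^{(t)}),\qquad
\pi_t=1-\frac{Z_{r_t}(\bm{X}^{(t-1)})}{Z_{r_t}(\bm{X}^{(t)})},\qquad
\Lambda=\sum_{t=1}^m\pi_t .
\end{equation}
The number $\pi_t$ is the probability that a sample from $\Vol_r(\bm{X}^{(t)})$ contains $t$. By (\ref{eq:Z}), it can be computed from the running $n_c\times n_c$ Gram matrix.

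\begin{algorithm}[ht]
\caption{RVS-ID: $\bm{A}_f\approx\hat{\bm{A}}_f=\bm{P}\bm{A}_f(\I,:)$}\label{alg:rvs}
\begin{algorithmic}[1]
\Procedure{RVS-ID}{$\bm{A}_f,\bm{D},r$}
\State $\I\gets\emptyset$
\For{$t=1,\dots,m$}
\State read snapshot $\bm{a}_t$ and append $\bm{x}_t=\bm{a}_t\bm{D}$ to the coarse data
\If{a coin with success probability $\pi_t$ succeeds}
\State $T\gets\text{THIN}\big(\I,\ \Vol_{r_t}(\bm{X}^{(t-1)}),\ \Vol_{r_t}(\bm{X}^{(t-1)}\mid\bm{x}_t)\big)$
\State delete the fine snapshot indexed by $\I\setminus T$, if any, and store $\bm{a}_t$
\State $\I\gets T\cup\{t\}$
\EndIf
\EndFor
\State \Return $\bm{P}=\bm{A}_c\bm{A}_c(\I,:)^+$ and $\bm{A}_f(\I,:)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:rvs}
For every $\bm{A}_f$, $\bm{D}$, and $r$, RVS-ID (Algorithm~\ref{alg:rvs}) has the following properties.
\begin{enumerate}
\item[(a)] After step $t$, the stored fine snapshots are $\bm{A}_f(\I,:)$, where $\I\sim\Vol_r(\bm{X}^{(t)})$. The output satisfies $\bm{P}(\I,:)=\bm{I}$.
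\item[(b)] Apart from $\bm{D}$ and the arriving snapshot, at most $rn+\mathcal{O}((m+n_c)n_c)$ numbers are stored. Apart from sketching and copying, a rejected snapshot costs $\mathcal{O}(n_c^3)$ operations and an accepted one costs $\mathcal{O}(m(m+n_c)n_c^2)$.
\item[(c)] The expected number of accepted snapshots is $\Lambda$, which is the least possible for a method satisfying (a). If $\rank\bm{X}^{(r)}=r$, then $\Lambda\le r+\ln(Z_r(\bm{A}_c)/Z_r(\bm{X}^{(r)}))$. If $m\ge r$ snapshots arrive in uniformly random order, then $\E\Lambda\le r+r\ln(m/r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofrvs}.
\end{proof}

The cost of a decision does not involve $n$. It is negligible when the snapshots are sufficiently large relative to their number.

\subsection{Merging reservoirs and lowering the rank}
Ensembles of simulations are often run on separate machines, and a suitable rank is often known only afterwards. Neither situation requires access to a discarded fine snapshot.

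\begin{theorem}
\label{thm:merge}
The following can be done in polynomial time from the coarse data and the given index sets.
\begin{enumerate}
\item[(a)] Given independent samples $S_1\sim\Vol_r(\bm{X}_1)$ and $S_2\sim\Vol_r(\bm{X}_2)$ on disjoint sets of row indices, produce $S\subseteq S_1\cup S_2$ with $S\sim\Vol_r([\bm{X}_1;\bm{X}_2])$.
\item[(b)] Given $S\sim\Vol_r(\bm{X})$, order $S$ so that its first $j$ elements have distribution $\Vol_j(\bm{X})$ for every $j\le\vert S\vert$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofmerge}.
\end{proof}

Because the merge is exact, no error accumulates along a tree of merges. By part (b), the bounds of Section~\ref{sec:error} apply to each initial segment of a single ordered skeleton, with $j$ in place of $r$.

\subsection{Keeping few coarse rows}
For long streams, the coarse rows may first be sub-sampled, in the manner of online row sampling~\cite{cmp}.

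\begin{theorem}
\label{thm:sub}
Let $0<\delta\le1$ and $\theta_t=\min(1,r\pi_t/\delta^2)$, with $\pi_t$ computed for the full stream. Pass snapshot $t$ to the reservoir independently with probability $\theta_t$, using the rescaled coarse row $\bm{x}_t/\sqrt{\theta_t}$. Then the expected number of coarse rows kept by the reservoir is at most $r\Lambda/\delta^2$, and the distribution of the final index set is within total variation distance $\delta$ of $\Vol_r(\bm{A}_c)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofsub}.
\end{proof}

In this variant, the selection needs only the running Gram matrix and the retained rows. The full coarse matrix is used once, at the end, if the coefficients $\bm{P}$ are wanted.

\section{Fine grid error bounds}
\label{sec:error}
In this section, $\hat{\bm{A}}_f$ is the output of RVS-ID and $1\le k\le r$. The first bound covers the deterministic sketches of~\cite{dd}. As in that work, the quality of the coarse grid is expressed through a map $\bm{M}$ from the coarse to the fine grid and its error $\bm{E}_I$.

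\begin{theorem}
\label{thm:det}
Let $\bm{D}$ be fixed. For every decomposition $\bm{A}_f=\bm{A}_c\bm{M}+\bm{E}_I$,
\begin{equation}
\big(\E\Vert\bm{A}_f-\hat{\bm{A}}_f\Vert_F^2\big)^{1/2}\le\sqrt{\frac{r+1}{r+1-k}}\;\Vert\bm{M}\Vert_2\,\tau_k(\bm{A}_c)+\sqrt{r+1}\,\Vert\bm{E}_I\Vert_F .
\end{equation}
In particular, if $r=n_c$, then
\begin{equation}
\label{eq:full}
\E\Vert\bm{A}_f-\hat{\bm{A}}_f\Vert_F^2\le(r+1)\Vert\bm{A}_f-\bm{A}_c\bm{A}_c^+\bm{A}_f\Vert_F^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofdet}.
\end{proof}

The constants are independent of $m$ and $n$, and the algorithm does not need to know $\bm{M}$. For a stored matrix, (\ref{eq:full}) is the known guarantee of volume sampled regression~\cite{dw} and of adaptive randomized pivoting~\cite{ck}.

A random sketch makes any assumption about the grid unnecessary.

\begin{theorem}
\label{thm:gauss}
Let $\bm{D}$ have independent standard Gaussian entries and $n_c=r+p$ columns, with $p\ge4$. For every $\bm{A}_f$,
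\begin{equation}
\E\Vert\bm{A}_f-\hat{\bm{A}}_f\Vert_F^2\le\Big(1+\frac{r}{p-3}\Big)^6\frac{r+1}{r+1-k}\,\tau_k^2(\bm{A}_f).
\end{equation}
The first factor is at most $1+\varepsilon$ when $0<\varepsilon\le1$ and $p\ge3+12r/\varepsilon$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofrandom}.
\end{proof}

Volume sampling from a Gaussian sketch was proposed by Deshpande and Rademacher~\cite{dr}. They take about $r^2\varepsilon^{-2}\log m$ columns in order to preserve all volumes at once. The proof here compares two volumes at a time, which is why $\mathcal{O}(r/\varepsilon)$ columns suffice.

A stored Gaussian matrix is itself larger than the skeleton. The next result uses CountSketch~\cite{ccf,cw}, for which the storage of $\bm{D}$ is negligible. Row $i$ of $\bm{D}$ has one nonzero entry, a random sign $s(i)$ in column $h(i)$. The values of $h$ are uniform and pairwise independent. The signs are uniform, $\max(4,2r)$-wise independent, and independent of $h$. When $n_c$ is a power of two, such a matrix is specified by $\mathcal{O}(r\log(n+n_c))$ bits.

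\begin{theorem}
\label{thm:count}
Let $0<\delta<1$ and let $\bm{D}$ be a CountSketch with $n_c\ge32r^3/\delta^2$. For every $\bm{A}_f$ there is an event $\mathcal{G}$, which may involve auxiliary randomness, such that
\begin{equation}
\Pr(\mathcal{G})\ge1-\delta,\qquad
\E\big[\Vert\bm{A}_f-\hat{\bm{A}}_f\Vert_F^2\,\mathbf{1}_{\mathcal{G}}\big]\le(1+\delta)\frac{r+1}{r+1-k}\,\tau_k^2(\bm{A}_f).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofrandom}.
\end{proof}

\subsection{Summary of algorithms}
Table~\ref{tab:summary} compares the methods at rank $k$. TPC-ID, SPC-ID, and RVS-ID all store the coarse data in addition to the vectors listed.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Method & Passes & Stored vectors of length $n$ & Output consists of true snapshots\\
\hline
TPC-ID~\cite{djid,dd} & 2 & $k$ & yes\\
SPC-ID~\cite{dd} & 1 & at least $n_c$ & no\\
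Ridge leverage sampling~\cite{cmm} & 1 & $\mathcal{O}(k\log k+k/\varepsilon)$ & yes\\
RVS-ID & 1 & $k$ & yes\\
\hline
\end{tabular}
\caption{Passes and fine grid storage, excluding the arriving snapshot and the sketch matrix.}
\label{tab:summary}
\end{table}

\section{Limits to further improvement}
\label{sec:limits}
RVS-ID stores no fine snapshot beyond those in its current output. Three other improvements might be sought: a smaller error factor, an update which uses only the Gram matrix (as is possible for $r=1$), and a distribution which is more concentrated on skeletons of large volume. Below, a {\it reservoir rule} is any randomized rule for which the index set after step $t$ is contained in the previous index set together with $t$.

\begin{theorem}
\label{thm:limits}
\begin{enumerate}
\item[(a)] Let $\bm{D}$ have rank $n_c=r<n$ and let $0<\eta\le1$. There is a matrix $\bm{A}_f$ with $\tau_r(\bm{A}_f)=\Vert\bm{A}_f-\bm{A}_c\bm{A}_c^+\bm{A}_f\Vert_F=\eta$ for which every ID with $r$ rows has squared Frobenius error at least $(r+1)\eta^2/(1+r\eta^2)$.
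\item[(b)] Let $r=n_c=2$. No reservoir rule maintains $\Vol_2(\bm{X}^{(t)})$ on all streams if its transition probabilities depend only on $t$, the coarse Gram matrix, the arriving coarse row, and the unordered pair of stored coarse rows.
\item[(c)] Let $r=n_c=2$ and $\beta>2$. No reservoir rule maintains the distribution proportional to $\vert\det\bm{X}^{(t)}_S\vert^\beta$ on all streams, whatever information it uses.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:prooflimits}.
\end{proof}

Part (a) is the simplex example of~\cite{drvw}, aligned with the given coarse grid. As $\eta\to0$, it shows that the factor $r+1$ is sharp in (\ref{eq:full}) for every such grid, and in Theorem~\ref{thm:gauss} for $r=k$. Part (b) explains why THIN consults the discarded coarse rows. Part (c) shows that the squared volume is the highest power which a reservoir can maintain in general.

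\section{Proofs of main theoretical results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:thin}}
\label{sec:proofthin}
Every index in $F$ is unpinned, so there are at most $m$ rounds. The following claim is proved by induction on the number of unpinned indices: if $\omega$ has positive probability under both distributions, $S\sim\mu^\omega$, and the loop starts from $\omega$, then the output is contained in $S$ and has distribution $\nu^\omega$. The superscripts on $p_i$ and $q_i$ are omitted.

If $F$ is empty, then $\nu^\omega$ is concentrated on $T=\{i:q_i=1\}$. By (\ref{eq:dom}), $p_i=1$ for all $i\in T$, so $T\subseteq S$ almost surely.

Otherwise, an index $i\in F$ is drawn independently of $S$. Both extensions of $\omega$ at $i$ have positive probability under $\nu$, and the extension $\omega'$ which occurs has positive probability under $\mu$. Given $i$ and $\omega'$, the set $S$ has distribution $\mu^{\omega'}$. By induction, the output is contained in $S$ and has conditional distribution $\nu^{\omega'}$. Given only $i$, the probability of the output $T$ is therefore
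\begin{equation}
\label{eq:bias}
\nu^\omega(T)\Big[\frac{p_i}{q_i}\mathbf{1}_{i\in T}+\frac{1-p_i}{1-q_i}\mathbf{1}_{i\notin T}\Big]
=\nu^\omega(T)\Big[1+\frac{p_i-q_i}{q_i(1-q_i)}\big(\mathbf{1}_{i\in T}-q_i\big)\Big].
\end{equation}
In the first branch of the algorithm, $p_i=q_i$, and this equals $\nu^\omega(T)$. In the second branch, all of the weights $q_i(1-q_i)/(p_i-q_i)$ are positive by (\ref{eq:dom}). Let $C$ be their sum. Averaging (\ref{eq:bias}) over $i$ gives
\begin{equation}
\nu^\omega(T)\Big[1+\frac1C\sum_{i\in F}\big(\mathbf{1}_{i\in T}-q_i\big)\Big].
\end{equation}
If $\nu^\omega(T)>0$, then $\mathbf{1}_{i\in T}=q_i$ for $i\notin F$. The sum thus equals $\vert T\vert-\sum_{i=1}^mq_i$, the difference between the size of $T$ and the expected size under $\nu^\omega$. This is zero, which proves the claim. The theorem is the case of the empty pinning.

\subsection{Proof of Theorem~\ref{thm:volthin}}
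\label{sec:proofvolthin}
The following lemma expresses the known negative correlation of volume sampling~\cite{bbl,aor}. Its standard proof is included.

\begin{lemma}
\label{lem:rayleigh}
Let $\bm{B}\in\mathbb{R}^{d\times d}$ be symmetric, let $\bm{a},\bm{b}$ be real row vectors, and let $1\le j\le d$. Write
\[
g(u,v)=e_j(\bm{B}+u\bm{a}^T\bm{a}+v\bm{b}^T\bm{b})=g_{00}+g_{10}u+g_{01}v+g_{11}uv .
\]
Then $g_{00}g_{11}\le g_{10}g_{01}$.
\end{lemma}
\begin{proof}
If $z,u,v$ lie in the open upper half-plane, then $z\bm{I}+\bm{B}+u\bm{a}^T\bm{a}+v\bm{b}^T\bm{b}$ has positive definite imaginary part, so its determinant is nonzero. By the Gauss--Lucas theorem, the $(d-j)$th derivative of this determinant in $z$ is also nonzero there. At $z=0$ the derivative equals $(d-j)!\,g(u,v)$. By Hurwitz's theorem, $g$ either vanishes identically or has no zero with both $u$ and $v$ in the upper half-plane. If $g_{00}g_{11}>g_{10}g_{01}$, however, then $u=\mathrm{i}$ and $v=-(g_{00}+\mathrm{i}g_{10})/(g_{01}+\mathrm{i}g_{11})$ give such a zero, because $\operatorname{Im}v=(g_{00}g_{11}-g_{10}g_{01})/(g_{01}^2+g_{11}^2)$.
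\end{proof}

If $\bm{\Pi}$ is the orthogonal projector onto the complement of the row space of $\bm{W}$, then
\begin{equation}
\label{eq:base}
\vol^2([\bm{Y};\bm{W}])=\vol^2(\bm{W})\vol^2(\bm{Y}\bm{\Pi}).
\end{equation}

{\it Step 1: comparison of inclusion probabilities.} Let $\bm{W}_0$ consist of some rows of $\bm{W}$, with both matrices admissible. It is claimed that each index is at most as likely under $\Vol_r(\bm{X}\mid\bm{W})$ as under $\Vol_r(\bm{X}\mid\bm{W}_0)$. Every intermediate set of rows is admissible, so it suffices to treat one additional row.

Project all rows off the row space of $\bm{W}_0$. Let $\bm{a}$ be the projected row $i$ of $\bm{X}$, let $\bm{b}$ be the projected additional row, and let $\bm{B}$ be the sum of $\bm{y}^T\bm{y}$ over the other projected rows $\bm{y}$ of $\bm{X}$. Let $j$ be $r$ minus the number of rows of $\bm{W}_0$. By (\ref{eq:Z}) and (\ref{eq:base}), the probabilities of containing $i$ with and without the additional row are
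\[
\frac{g_{11}}{g_{01}+g_{11}}\qquad\text{and}\qquad\frac{g_{10}}{g_{00}+g_{10}} .
\]
Both denominators are positive by admissibility, and Lemma~\ref{lem:rayleigh} gives the claim.

{\it Step 2: the form of $\mu$.} If $\rank\bm{X}\ge r$, let $\bm{W}_0$ be empty. Otherwise, let $\bm{W}_0$ consist of $r-\rank\bm{X}$ rows of $\bm{W}$ which are independent modulo the row space of $\bm{X}$. These exist since $\rank[\bm{X};\bm{W}]\ge r$. By (\ref{eq:base}), the ratio $\vol^2([\bm{X}_S;\bm{W}_0])/\vol^2(\bm{X}_S)$ is then the same positive number for all row bases $\bm{X}_S$ of $\bm{X}$. In both cases, $\mu=\Vol_r(\bm{X}\mid\bm{W}_0)$.

{\it Step 3: pinnings.} Let $\omega$ have positive probability under both distributions. Let $J$ be the set of indices declared present and let $\bm{X}'$ consist of the unpinned rows. On the unpinned indices,
\[
\mu^\omega=\Vol_r(\bm{X}'\mid[\bm{W}_0;\bm{X}_J]),\qquad\nu^\omega=\Vol_r(\bm{X}'\mid[\bm{W};\bm{X}_J]).
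\]
Both conditioning matrices are admissible because $\omega$ has positive probability. Step 1 now gives (\ref{eq:dom}) for the unpinned indices, and equality holds for the pinned ones.

{\it Step 4: cost.} By (\ref{eq:base}), each pinned distribution is $\Vol_j(\bm{Y})$ for a matrix $\bm{Y}$ of projected rows $\bm{y}_i$ with $\rank\bm{Y}\ge j$. For $j=0$ its inclusion probabilities $p_i$ vanish. For $j\ge1$, (\ref{eq:Z}) gives $e_j(\bm{Y}^T\bm{Y}+u\bm{y}_i^T\bm{y}_i)=(1+up_i)Z_j(\bm{Y})$. Differentiating at $u=0$ yields
\begin{equation}
p_i=\sum_{a=1}^d(\bm{y}_i\bm{v}_a)^2\,\frac{e_{j-1}(\lambda_1,\dots,\lambda_{a-1},\lambda_{a+1},\dots,\lambda_d)}{e_j(\lambda_1,\dots,\lambda_d)},
\end{equation}
where $(\lambda_a,\bm{v}_a)$ are orthonormal eigenpairs of $\bm{Y}^T\bm{Y}$. The projection, the eigendecomposition, and all of these probabilities take $\mathcal{O}((m+d)d^2)$ operations and $\mathcal{O}((m+d)d)$ storage per round. There are at most $m$ rounds.

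\subsection{Proof of Theorem~\ref{thm:rvs}}
\label{sec:proofrvs}
Part (a) is proved by induction on $t$. Before step $t$, the set $\I$ has distribution $\Vol_r(\bm{X}^{(t-1)})$, which equals $\Vol_{r_t}(\bm{X}^{(t-1)})$ by Definition~\ref{def:vol}. The coin is independent of $\I$.

A sample from $\Vol_r(\bm{X}^{(t)})$ contains $t$ with probability $\pi_t$. If $\pi_t<1$, its conditional distribution given that it omits $t$ is $\Vol_{r_t}(\bm{X}^{(t-1)})$. This is what the algorithm holds when the coin fails. If $\pi_t>0$, then $\bm{x}_t$ is admissible. Given that the sample contains $t$, its other elements have distribution $\Vol_{r_t}(\bm{X}^{(t-1)}\mid\bm{x}_t)$. By Theorems~\ref{thm:thin} and~\ref{thm:volthin}, this is the distribution of $T$. Moreover $T\subseteq\I$, so the required fine snapshots are in storage. Finally, $\bm{A}_c(\I,:)$ has full row rank, so $\bm{P}(\I,:)=\bm{I}$.

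Part (b) follows from (\ref{eq:Z}) and Theorem~\ref{thm:volthin}.

For part (c), any method satisfying (a) stores snapshot $t$ with probability $\pi_t$. The first bound on $\Lambda$ follows by applying $1-x\le\ln(1/x)$ to (\ref{eq:pi}) for $t>r$ and summing. In random order, the $t$th row is uniform among the first $t$, whose inclusion probabilities sum to at most $r$. Hence $\E\pi_t\le\min(1,r/t)$, which gives the second bound.

\subsection{Proof of Theorem~\ref{thm:merge}}
\label{sec:proofmerge}
For (a), let $\bm{X}=[\bm{X}_1;\bm{X}_2]$ and $\rho=\min(r,\rank\bm{X})$. Note that $\Vol_r(\bm{X}_a)=\Vol_\rho(\bm{X}_a)$ for $a=1,2$. Draw an independent $R\sim\Vol_\rho(\bm{X})$, e.g., by running the reservoir on the coarse rows alone. Let $R_1$ be its part in the first block, and set
\begin{align*}
T_2&=\text{THIN}\big(S_2,\ \Vol_\rho(\bm{X}_2),\ \Vol_\rho(\bm{X}_2\mid\bm{X}_{R_1})\big),\\
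T_1&=\text{THIN}\big(S_1,\ \Vol_\rho(\bm{X}_1),\ \Vol_\rho(\bm{X}_1\mid\bm{X}_{T_2})\big).
\end{align*}
In each line, the target is the conditional distribution of one block of a sample from $\Vol_\rho(\bm{X})$, given the other block. Since $S_2$ is independent of $R_1$, Theorems~\ref{thm:thin} and~\ref{thm:volthin} give $R_1\cup T_2\sim\Vol_\rho(\bm{X})$. Since $S_1$ is independent of $T_2$, they then give $T_1\cup T_2\sim\Vol_\rho(\bm{X})$. Take $S=T_1\cup T_2$.

For (b), append a zero column to $\bm{X}$, which changes no volume, and let $\bm{w}=(0,\dots,0,1)$. For $1\le j\le\rank\bm{X}$, (\ref{eq:base}) shows that $\Vol_j(\bm{X}\mid\bm{w})=\Vol_{j-1}(\bm{X})$. Thus THIN removes one element from a sample of $\Vol_j(\bm{X})$ and leaves a sample of $\Vol_{j-1}(\bm{X})$. Apply it for $j=\vert S\vert,\dots,1$ and list the elements in the reverse order of their removal.

\subsection{Proof of Theorem~\ref{thm:sub}}
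\label{sec:proofsub}
The expected number of retained rows is $\sum_t\theta_t\le r\Lambda/\delta^2$. Let $\mu=\Vol_r(\bm{A}_c)$, with inclusion probabilities $p_i$. Two facts are needed. First, $p_i\le\pi_i$, because in RVS-ID a row which is held at the end was accepted on arrival. In particular, rows with $\theta_i=0$ may be ignored. Second, $\mu(J\subseteq S)\le\prod_{i\in J}p_i$ for every $J$. This follows from the chain rule and from (\ref{eq:dom}) for the empty pinning, with $\bm{W}$ a copy of the rows already conditioned upon.

Let $\xi_i$ indicate that row $i$ is retained, and put
\[
L_S=\prod_{i\in S}\frac{\xi_i}{\theta_i},\qquad L=\sum_S\mu(S)L_S .
\]
Then $\E L_S=\E L=1$. For independent $S,S'\sim\mu$,
\begin{align*}
\E L^2=\E\prod_{i\in S\cap S'}\theta_i^{-1}
&=\sum_J\mu(J\subseteq S)^2\prod_{i\in J}(\theta_i^{-1}-1)\\
&\le\prod_i\big(1+p_i^2(\theta_i^{-1}-1)\big)\le\exp\Big(\frac{\delta^2}{r}\sum_ip_i\Big)\le e^{\delta^2}.
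\end{align*}
When $L>0$, Theorem~\ref{thm:rvs} shows that the reservoir returns $S$ with conditional probability $\mu(S)L_S/L$. The total variation distance is therefore
\[
\sum_S\big(\mu(S)-\Pr(\I=S)\big)_+
\le\E\Big[\mathbf{1}_{L>0}\sum_S\mu(S)L_S\,(1-1/L)_+\Big]
=\E(L-1)_+\le\tfrac12\sqrt{e^{\delta^2}-1}\le\delta .
\]

\subsection{Proof of Theorem~\ref{thm:det}}
\label{sec:proofdet}
\begin{lemma}
\label{lem:stable}
Let $\I\sim\Vol_r(\bm{A}_c)$ and $\bm{P}=\bm{A}_c\bm{A}_c(\I,:)^+$. For every fixed $\bm{y}\in\mathbb{R}^m$, $\E\Vert\bm{y}-\bm{P}\bm{y}_\I\Vert_2^2\le(r+1)\Vert\bm{y}\Vert_2^2$.
\end{lemma}
\begin{proof}
Let $\rho=\min(r,\rank\bm{A}_c)$; the case $\rho=0$ is trivial. Draw a pair $(\I,J)$ of $\rho$ rows and $\rho$ columns with probability proportional to $\det(\bm{A}_c(\I,J))^2$. By Cauchy--Binet, $\I$ has the stated distribution. The pseudoinverse of a matrix $\bm{Y}$ with $\rho$ independent rows satisfies the classical identity~\cite{bt,dw}
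\[
\bm{Y}^+=\sum_J\frac{\det(\bm{Y}(:,J))^2}{\det(\bm{Y}\bm{Y}^T)}\,\bm{I}(:,J)\,\bm{Y}(:,J)^{-1},
\]
where the sum is over the invertible $\rho\times\rho$ submatrices. Hence $\bm{P}=\E[\bm{A}_c(:,J)\bm{A}_c(\I,J)^{-1}\mid\I]$. By Jensen's inequality, it suffices to bound $\E\Vert\bm{y}-\bm{X}\bm{X}_\I^{-1}\bm{y}_\I\Vert_2^2$ for fixed $J$, where $\bm{X}=\bm{A}_c(:,J)$ and $\I\sim\Vol_\rho(\bm{X})$.

This is the regression bound of~\cite{dw}, which may be seen as follows. The residual vanishes on $\I$. By the Schur complement formula, its squared entry at $t\notin\I$ is $\det([\bm{X}\ \bm{y}]_{\I\cup\{t\}})^2/\det(\bm{X}_\I)^2$. Each set of $\rho+1$ rows arises from at most $\rho+1$ pairs $(\I,t)$. The expectation is therefore at most
\[
(\rho+1)\frac{\det([\bm{X}\ \bm{y}]^T[\bm{X}\ \bm{y}])}{\det(\bm{X}^T\bm{X})}=(\rho+1)\Vert\bm{y}-\bm{X}\bm{X}^+\bm{y}\Vert_2^2\le(r+1)\Vert\bm{y}\Vert_2^2 .\qedhere
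\]
\end{proof}

Now write
\[
\bm{A}_f-\hat{\bm{A}}_f=\big(\bm{A}_c-\bm{P}\bm{A}_c(\I,:)\big)\bm{M}+\big(\bm{E}_I-\bm{P}\bm{E}_I(\I,:)\big).
\]
The first term vanishes if $\rank\bm{A}_c\le r$, and is otherwise bounded by applying (\ref{eq:GS}) to $\bm{A}_c$. The second is bounded by applying Lemma~\ref{lem:stable} to each column of $\bm{E}_I$. Minkowski's inequality combines the two bounds. Taking $k=r=n_c$ and $\bm{M}=\bm{A}_c^+\bm{A}_f$ gives (\ref{eq:full}).

\subsection{Proofs of Theorems~\ref{thm:gauss} and~\ref{thm:count}}
\label{sec:proofrandom}
Assume $\bm{A}_f\ne\bm{0}$, and let $\mu=\Vol_r(\bm{A}_f)$ and $\rho=\min(r,\rank\bm{A}_f)$. For $S$ in the support of $\mu$, let the columns of $\bm{Q}_S\in\mathbb{R}^{n\times\rho}$ be an orthonormal basis of the row space of $\bm{A}_f(S,:)$. Define
\[
\bm{R}_S=\bm{A}_f(\bm{I}-\bm{Q}_S\bm{Q}_S^T),\qquad\bm{G}_S=\bm{Q}_S^T\bm{D},\qquad\Delta_S=\det(\bm{G}_S\bm{G}_S^T),\qquad\bar\Delta=\sum_S\mu(S)\Delta_S .
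\]
Then $\vol^2(\bm{A}_c(S,:))=\Delta_S\vol^2(\bm{A}_f(S,:))$. When $\bar\Delta>0$, it follows that $\min(r,\rank\bm{A}_c)=\rho$ and
\begin{equation}
\label{eq:tilt}
\Pr(\I=S\mid\bm{D})=\mu(S)\Delta_S/\bar\Delta .
\end{equation}
If $\Delta_S>0$, then $\bm{A}_c(S,:)^+\bm{A}_f(S,:)=\bm{G}_S^+\bm{Q}_S^T$. The error matrix for $\I=S$ is then $\bm{R}_S-\bm{R}_S\bm{D}\bm{G}_S^+\bm{Q}_S^T$. Since $\bm{R}_S\bm{Q}_S=\bm{0}$, its squared Frobenius norm is
\begin{equation}
\label{eq:err}
\mathcal{E}_S=\Vert\bm{R}_S\Vert_F^2+\Vert\bm{R}_S\bm{D}\bm{G}_S^+\Vert_F^2 .
\end{equation}
Finally, by (\ref{eq:GS}), or trivially if $\rho<r$,
\begin{equation}
\label{eq:avg}
\sum_S\mu(S)\Vert\bm{R}_S\Vert_F^2\le\frac{r+1}{r+1-k}\,\tau_k^2(\bm{A}_f).
\end{equation}

{\it Gaussian sketch.} Almost surely, every $\Delta_S$ is positive. If $\rho<r$, then every $\bm{R}_S$ vanishes and the error is zero, so assume $\rho=r$. Jensen's inequality gives $1/\bar\Delta\le\sum_T\mu(T)/\Delta_T$. Write $\Vert\cdot\Vert_{L^2}$ for the root mean square of a random variable. By (\ref{eq:tilt}) and the Cauchy--Schwarz inequality,
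\begin{equation}
\label{eq:cs}
\E\Vert\bm{A}_f-\hat{\bm{A}}_f\Vert_F^2\le\sum_{S,T}\mu(S)\mu(T)\,\Vert\Delta_S\mathcal{E}_S\Vert_{L^2}\,\Vert\Delta_T^{-1}\Vert_{L^2}.
\end{equation}
Each $\Delta_S$ is distributed as a product $\Delta$ of independent $\chi^2_j$ variables, $j=p+1,\dots,p+r$. Recall that $\E(\chi_j^2)^2=j(j+2)$, and that $\E(\chi_j^2)^{-2}=1/((j-2)(j-4))$ for $j\ge5$. Bernoulli's inequality gives $j/(j-2)\le(1+\frac1{j-4})^2$ and $(j+2)/(j-4)\le(1+\frac1{j-4})^6$. Thus
\begin{equation}
\label{eq:chi}
\Vert\Delta\Vert_{L^2}\Vert\Delta^{-1}\Vert_{L^2}\le\prod_{j=p+1}^{p+r}\Big(\frac{j-3}{j-4}\Big)^4=\Big(1+\frac r{p-3}\Big)^4 .
\end{equation}

Let $\bm{g}_a$ be column $a$ of $\bm{G}_S^+$. The matrix $\bm{R}_S\bm{D}$ is independent of $\bm{G}_S$. Given $\bm{G}_S$, the vector $\bm{R}_S\bm{D}\bm{g}_a$ is therefore centered Gaussian with covariance $\Vert\bm{g}_a\Vert_2^2\bm{R}_S\bm{R}_S^T$, and the fourth moment of its norm is at most $3\Vert\bm{g}_a\Vert_2^4\Vert\bm{R}_S\Vert_F^4$. By Cramer's rule, $\Delta_S\Vert\bm{g}_a\Vert_2^2$ is the Gram determinant of the other $r-1$ rows of $\bm{G}_S$. Its $L^2$ norm is $\Vert\Delta\Vert_{L^2}/\sqrt{(p+1)(p+3)}$. Summing over $a$ in (\ref{eq:err}) gives
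\[
\Vert\Delta_S\mathcal{E}_S\Vert_{L^2}\le\Big(1+\frac{\sqrt3\,r}{p+1}\Big)\Vert\Delta\Vert_{L^2}\Vert\bm{R}_S\Vert_F^2\le\Big(1+\frac r{p-3}\Big)^2\Vert\Delta\Vert_{L^2}\Vert\bm{R}_S\Vert_F^2 .
\]
Substituting this, (\ref{eq:chi}), and (\ref{eq:avg}) into (\ref{eq:cs}) proves the bound of Theorem~\ref{thm:gauss}. Its last assertion follows from $(1+\varepsilon/12)^6\le e^{\varepsilon/2}\le1+\varepsilon$.

{\it CountSketch.} For column vectors $\bm{x},\bm{y}$,
\[
\bm{x}^T(\bm{D}\bm{D}^T-\bm{I})\bm{y}=\sum_{i\ne j}\mathbf{1}_{h(i)=h(j)}s(i)s(j)x_iy_j .
\]
The second moment of this sum is $n_c^{-1}\sum_{i\ne j}(x_i^2y_j^2+x_iy_ix_jy_j)\le2\Vert\bm{x}\Vert_2^2\Vert\bm{y}\Vert_2^2/n_c$. With $\bm{F}_S=\bm{G}_S\bm{G}_S^T-\bm{I}$, it follows that
\begin{equation}
\label{eq:amm}
\E\Vert\bm{F}_S\Vert_F^2\le\frac{2r^2}{n_c},\qquad\E\Vert\bm{R}_S\bm{D}\bm{G}_S^T\Vert_F^2\le\frac{2r}{n_c}\Vert\bm{R}_S\Vert_F^2 .
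\end{equation}
Next, two applications of Cauchy--Binet give
\[
\Delta_S=\sum_{\vert K\vert=\rho}\Big(\sum_{\vert J\vert=\rho}\det\bm{Q}_S(J,:)\,\det\bm{D}(J,K)\Big)^2 .
\]
Here $\det\bm{D}(J,K)$ is zero unless $h$ maps $J$ bijectively to $K$. In that case it is $\prod_{i\in J}s(i)$ times a sign determined by $h$. The cross terms vanish in expectation over the signs, so $\E\Delta_S\le\sum_J\det(\bm{Q}_S(J,:))^2=1$. The eigenvalues $\phi_a$ of $\bm{F}_S$ are at least $-1$, so $\Delta_S\ge1-\sum_a\vert\phi_a\vert\ge1-\sqrt r\Vert\bm{F}_S\Vert_F$. Consequently,
\[
\E\vert\Delta_S-1\vert\le2\,\E(1-\Delta_S)_+\le2\sqrt{2r^3/n_c}\le\delta/2 .
\]

Given $\bm{D}$, the total variation distance between the distribution of $\I$ and $\mu$ is at most $\sum_S\mu(S)\vert\Delta_S-1\vert$. Indeed, for $\bar\Delta>0$, (\ref{eq:tilt}) bounds it by $\frac12\vert\bar\Delta-1\vert+\frac12\sum_S\mu(S)\vert\Delta_S-1\vert$, while for $\bar\Delta=0$ the asserted bound equals $1$. A maximal coupling for each $\bm{D}$ therefore gives a set $S^*\sim\mu$, independent of $\bm{D}$, with $\Pr(\I\ne S^*)\le\delta/2$.

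Let $\mathcal{G}$ be the event that $\I=S^*$ and $\Vert\bm{F}_{S^*}\Vert_2\le1/2$. By (\ref{eq:amm}) and Markov's inequality, $\Pr(\mathcal{G})\ge1-\delta/2-8r^2/n_c\ge1-\delta$. On $\mathcal{G}$, the identity $\bm{G}_S^+=\bm{G}_S^T(\bm{I}+\bm{F}_S)^{-1}$ and (\ref{eq:err}) bound the squared error by
\[
\Vert\bm{R}_{S^*}\Vert_F^2+4\Vert\bm{R}_{S^*}\bm{D}\bm{G}_{S^*}^T\Vert_F^2 .
\]
By independence and (\ref{eq:amm}), the expectation of this quantity is at most $1+8r/n_c\le1+\delta$ times the left side of (\ref{eq:avg}). This proves Theorem~\ref{thm:count}.

\subsection{Proof of Theorem~\ref{thm:limits}}
\label{sec:prooflimits}
(a) Let $\bm{u}=(1,\dots,1)^T/\sqrt{r+1}\in\mathbb{R}^{r+1}$, and let the columns of $\bm{U}$ be an orthonormal basis of its orthogonal complement. Let the columns of $\bm{Q}$ be an orthonormal basis of the range of $\bm{D}$, and let $\bm{w}$ be a unit column vector orthogonal to that range. Set
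\[
\bm{A}_f=\bm{U}\bm{Q}^T+\eta\,\bm{u}\bm{w}^T .
\]
Its singular values are $1,\dots,1,\eta$, and $\bm{A}_c=\bm{U}\bm{Q}^T\bm{D}$ has the same range as $\bm{U}$. This gives the two equalities. An ID with $r$ rows omits some row $i$, whose squared distance from the span of the others is
\[
\frac1{[(\bm{A}_f\bm{A}_f^T)^{-1}]_{ii}}=\Big(\frac r{r+1}+\frac1{(r+1)\eta^2}\Big)^{-1}=\frac{(r+1)\eta^2}{1+r\eta^2}.
\]

(b) Let $\bm{x}=(1,0)$, $\bm{y}=(0,1)$, $\bm{v}=(1,1)$, and $\bm{z}=(1,2)$. Consider the two coarse streams
\[
\bm{x},\bm{y},\bm{y},\bm{y},\bm{v},\bm{v},\bm{v}\qquad\text{and}\qquad\bm{x},\bm{x},\bm{y},\bm{z},\bm{0},\bm{0},\bm{v}.
\]
After six rows, both have Gram matrix $\left[\begin{smallmatrix}3&2\\2&5\end{smallmatrix}\right]$ and $Z_2=11$. After the seventh, $Z_2=15$. A pair of old indices can be held after step 7 only if it was held before. Exactness therefore requires that every held pair be changed with probability $4/15$. Let $\alpha$ be the probability that the rule, holding $\{\bm{x},\bm{y}\}$ at step 7, replaces $\bm{x}$. By assumption, $\alpha$ is the same for both streams.

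Consider the event that the final pair consists of row 7 and a copy of $\bm{y}$. In the first stream its probability must be $3/15$. Before step 7, the pairs $\{\bm{x},\bm{y}\}$ and $\{\bm{y},\bm{v}\}$ have total probabilities $3/11$ and $6/11$. A change to the latter must keep $\bm{y}$, since two copies of $\bm{v}$ have zero volume. Hence
\[
\tfrac3{11}\alpha+\tfrac6{11}\cdot\tfrac4{15}=\tfrac3{15},\qquad\text{so}\qquad\alpha=\tfrac15 .
\]
In the second stream, the event must have probability $1/15=11/165$. The pairs $\{\bm{x},\bm{y}\}$ and $\{\bm{y},\bm{z}\}$ have probabilities $2/11$ and $1/11$. The event thus has probability at most $\frac2{11}\cdot\frac15+\frac1{11}\cdot\frac4{15}=10/165$, a contradiction.

(c) Consider the stream $(1,0),(1,1),(1,-1),(0,1)$. The second and third rows have determinant of modulus $2$, and every other pair has determinant of modulus $1$. The first row must therefore be held with probability $2/(2+2^\beta)$ after step 3, and with probability $3/(5+2^\beta)$ after step 4. For $\beta>2$ the second number is larger. This is impossible, because a discarded row cannot return.

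\section{Conclusions}
\label{sec:conclusions}
This work shows that a volume sampled coarse grid ID can be computed in one pass while storing no fine snapshots other than its current skeleton. The skeleton has exactly the two-pass distribution, and each eviction is decided in polynomial time from coarse data. With a Gaussian sketch, the expected squared error comes within a factor $1+\varepsilon$ of the best worst-case guarantee available to any ID with $k$ rows.

Several questions remain. The error bounds hold in expectation, and the best tail bounds attainable without spare snapshots are not determined here. An exact eviction has a cost quadratic in the number of coarse rows; Theorem~\ref{thm:sub} reduces that number at the price of exactness, and a faster exact rule would be useful for long simulations. Finally, the behavior of THIN in floating point arithmetic and its performance on simulation data have yet to be studied.

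\end{document}
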